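\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RRA}{\mathrm{RRA}}
\numberwithin{equation}{section}

\title{How often can implied risk aversion smile?\\ A sharp threshold under an endogenous reference point\\ and a drawdown constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely lived investor in a Black--Scholes market derives utility $u(c-\alpha h)$ from consumption $c$ and its past peak $h$, and must keep $c\ge\lambda h$, where $0<\lambda<\alpha<1$. From computations with a two-piece exponential $u$, Liang, Luo and Yuan predict that the relative risk aversion implied by the optimal portfolio is a smile (a U-shaped curve) in wealth. We ask how far this prediction can be carried when $u$ is any increasing, strictly concave $C^1$ utility satisfying an integrability condition. The answer changes at an explicit weight $\alpha^*$, which depends only on the market and the discount rate. If $\alpha\ge\alpha^*$, then for every such utility the peaks at which the smile occurs form a set of finite Lebesgue measure. If $\alpha<\alpha^*$, we construct a utility for which this set has positive lower density. The set can be unbounded for every $\alpha$, but it never contains a half-line. For the two-piece exponential utility, the implied risk aversion has at most two or at most four turning points, according to the order of the two risk aversion levels, and the bound is attained at all large peaks. With the benchmark parameters of Liang, Luo and Yuan, the smile occurs at no peak.
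\end{abstract}

\section{Introduction}

A household that measures its spending against its own record has two reasons to be careful in the stock market. When it is poor, it must protect a minimum standard of living. When it is rich, it has a high standard to lose. One may therefore expect households of intermediate wealth to hold the largest proportion of risky assets.

\citet{LLY} give this intuition a precise form. Their agent has utility $u(c-\alpha h)$, where $h$ is the running maximum of consumption, and faces the constraint $c\ge\lambda h$. The absolute risk aversion of $u$ equals $\beta_1$ below the reference point and $\beta_2$ above it. They fix $h$ and let wealth run from the bankruptcy level up to the \emph{bliss curve}, where the peak is raised. Their plots show that the implied relative risk aversion (RRA), which is inversely proportional to the risky share, is roughly a smile with its trough near the reference point. This is one of their three main predictions, and they offer it as an explanation for the mixed evidence on increasing and decreasing relative risk aversion.

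We ask whether this numerical finding can be improved to a theorem, if necessary by choosing another utility. Let $0<\lambda<\alpha<1$. We allow every increasing, strictly concave $C^1$ function $u$ on $\R$ that satisfies the integrability condition of Assumption \ref{as}, so risk aversion may change any number of times. Let $\cS$ be the set of peaks $h$ at which the implied RRA is a smile. We obtain three results.

\emph{First}, the size of $\cS$ is governed by an explicit threshold $\alpha^*$ (Theorem \ref{main}). If $\alpha\ge\alpha^*$, then $\cS$ has finite Lebesgue measure for every utility in the class. If $\alpha<\alpha^*$, some utility in the class gives $\cS$ positive lower density. The threshold is low. It is below $1/3$ whenever the discount rate is at least the interest rate. It is about $0.15$ in the benchmark market of \citet{LLY}, who take $\alpha=0.7$.

\emph{Second}, neither side of this dichotomy admits the obvious strengthening (Theorem \ref{compl}). For every $\alpha$ some utility makes $\cS$ unbounded, and no utility in the class produces a smile at all large peaks.

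\emph{Third}, we count the turning points of the implied RRA for the two-piece exponential utility (Theorem \ref{cara}). There are at most two if $\beta_1\le\beta_2$ and at most four if $\beta_1>\beta_2$, with equality for all large $h$. A smile has exactly one. With the benchmark parameters, $\cS$ is empty whatever $\beta_1$ and $\beta_2$ are.

The mechanism is as follows. Near the bliss curve the agent invests in order to finance future records, and this pushes the risky share up. A smile requires the share to fall there. When $\alpha\ge\alpha^*$, this can happen at a large peak only if risk tolerance, suitably averaged, is lower beyond the current record than before it. The drop remains visible in the portfolio at much larger peaks, so a smile at those peaks prevents risk tolerance from recovering. Each smile therefore uses up part of a finite stock. When $\alpha<\alpha^*$, wealth can grow fast enough near the bliss curve to lower the share while the risky holding still rises, and the pattern can be repeated.

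Besides \citet{LLY}, the closest work is \citet{KW}. They show that the rule for raising the peak used by \citet{GHR} and \citet{DLPY} is myopic and suboptimal, and they obtain the optimal rule by singular control. \citet{LLY} use the same myopic rule, so the portfolio in their plots is not the optimal one (Remark \ref{myopic}). The discovery of this defect and its remedy are due to Kim and Wong. Their theorem requires consumption to stay above the reference point and the utility to be $C^2$ with nondecreasing relative risk aversion. It does not cover our model, so we include a verification along their lines. Our contribution is the analysis of the shape of the optimal portfolio.

Section \ref{model} sets up the problem, and Section \ref{dual} describes the optimal strategy. Section \ref{threshold} contains the threshold theorem. Section \ref{two} treats the two-piece exponential utility, and Section \ref{concl} concludes. The longer proofs are in the appendices.

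\vskip 5pt
{\bf Related literature.} Ratcheting and drawdown constraints on consumption were studied by \citet{Dyb} and \citet{Arun}, and for general utilities by \citet{JP} and \citet{Guan}. The peak enters the utility in \citet{GHR}, \citet{DLPY} and \citet{LYZ}. Our verification splits a monotone control into stopping problems, one for each level. This idea goes back to \citet{KS}, and is applied to consumption by \citet{JP}, \citet{KW} and \citet{Jeon}. In a different model, with utility costs of adjusting consumption, \citet{CJK} find an inverted U-shape for the implied risk aversion. Lemma \ref{pattern} is a sign-change argument of classical type; see \citet{Karlin}. We know of no earlier result that limits the smile over a whole class of utilities.

\section{Model Formulation}\label{model}

Let $B$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The interest rate is $r>0$, and the stock has drift $\mu>r$ and volatility $\sigma>0$. If the agent consumes at rate $c_t$ and holds the amount $\pi_t$ in the stock, then wealth and the consumption peak evolve as
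\[
dX_t=[rX_t+(\mu-r)\pi_t-c_t]\,dt+\sigma\pi_t\,dB_t,\quad X_0=x,\qquad h_t=h\vee\sup_{s\le t}c_s,\quad h>0 .
\]
Throughout, $0<\lambda<\alpha<1$ and $\gamma>0$. A progressively measurable pair $(c,\pi)$ is admissible if $\int_0^t(c_s+\pi_s^2)\,ds<\infty$, $c_t\ge\lambda h_t$ and $X_t>0$ for all $t$. The agent maximizes
\begin{equation}\label{problem}
\E\int_0^\infty e^{-\gamma t}u(c_t-\alpha h_t)\,dt .
\end{equation}
Put $\kappa=(\mu-r)/\sigma$ and $k=\kappa^2/2$. Let $p>1$ and $-m<0$ be the roots of $kq^2+(r-\gamma-k)q-r=0$. Then
\[
kpm=r,\qquad p-m=1+(\gamma-r)/k .
\]

\begin{assumption}\label{as}
The function $u$ is $C^1$ on $\R$, its derivative is positive and strictly decreasing, and
\[
\int_{-\infty}^0u'(v)^{-m}\,dv+\int_0^\infty u'(v)^p\,dv<\infty .
\]
\end{assumption}

From now on, \emph{utility} means a function satisfying Assumption \ref{as}. The function $\xi=-\ln u'$ is then an increasing homeomorphism of $\R$, and we write $I=\xi^{-1}$. The slope of $\xi$ is the absolute risk aversion, and the slope of $I$ is the risk tolerance. The utility of \citet{LLY} is given by
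\begin{equation}\label{twopiece}
\xi(v)=\beta_1v\quad(v<0),\qquad \xi(v)=\beta_2v\quad(v\ge0),\qquad \beta_1,\beta_2>0 .
\end{equation}

Theorem \ref{verif} below provides the optimal portfolio $\pi^*(x,h)>0$ on the \emph{effective region} $\lambda h/r<x\le W_{\rm updt}(h)$. Its upper end is the bliss curve.

\begin{definition}
The implied relative risk aversion is
\[
\RRA(x,h)=\frac{\mu-r}{\sigma^2}\,\frac{x}{\pi^*(x,h)},\qquad \lambda h/r<x\le W_{\rm updt}(h).
\]
It is a \emph{smile} at $h$ if it is nonincreasing in $x$ up to some wealth level, and nondecreasing but not constant from there on. The set of such $h>0$ is denoted by $\cS$. A \emph{turning point} is a sign change of $\partial_x\RRA(\cdot,h)$.
\end{definition}

\section{The Optimal Strategy in Dual Form}\label{dual}

We write the marginal utility of wealth as $e^{-z}$, so that $z$ increases with wealth. The maximizer of $u(c-\alpha h)-e^{-z}c$ over $c\in[\lambda h,h]$ is
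\[
c(z,h)=\min\big\{h,\max\{\lambda h,\alpha h+I(z)\}\big\}.
\]
It leaves the floor at $z_-(h)=\xi(-(\alpha-\lambda)h)$ and reaches the peak at $z_+(h)=\xi((1-\alpha)h)$.

The function $\phi(j)=(1-mj)(1+j)^m$ has derivative $-m(m+1)j(1+j)^{m-1}$, so it decreases from $1$ to $0$ on $[0,1/m]$. For $h\ge0$ let $\eta_h=e^{-m(z_+(h)-z_-(h))}$, and define $j_h\in(0,1/m)$ and $z^*(h)$ by
\begin{equation}\label{jh}
\phi(j_h)=(1-\alpha)^m\big[1-\alpha+(\alpha-\lambda)\eta_h\big],\qquad z^*(h)=z_+(h)+\ln\frac{1+j_h}{1-\alpha}.
\end{equation}
The first equation can be rewritten as
\begin{equation}\label{jh2}
1-mj_h=(1-\alpha)e^{-m(z^*-z_+)}+(\alpha-\lambda)e^{-m(z^*-z_-)} .
\end{equation}
As $h$ grows, $\eta_h$ decreases from $1$ to $0$. Hence $j_h$ increases from $j_0$ to $j_\infty$, where
\[
\phi(j_0)=(1-\lambda)(1-\alpha)^m,\qquad \phi(j_\infty)=(1-\alpha)^{m+1}.
\]
These two numbers do not depend on $u$. The function $z^*$ is continuous and increases strictly to infinity. Finally, let
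\begin{align}
D(z,h)&=\int_{-\infty}^ze^{-m(z-s)}\,c(ds,h),\notag\\
G(z,h)&=\int_z^\infty e^{-p(s-z)}\,c(ds,h)+\int_h^\infty(1+pj_\ell)\,e^{-p(z^*(\ell)-z)}\,d\ell,\notag\\
X(z,h)&=\frac1r\Big(c(z,h)+\frac{mG(z,h)-pD(z,h)}{p+m}\Big).\label{X}
\end{align}
They are finite by Assumption \ref{as}. The term $D$ weighs the cuts in consumption that would follow bad news. The term $G$ weighs the increases that would follow good news, including new records.

The functions $L=c-D$ and $R=c+G$ satisfy $\lambda h\le L<R$. They are $C^1$ in $z$, with $L_z=mD$ and $R_z=pG$. Since $r(p+m)X=pL+mR$ and $D+G=R-L$, we have
\begin{equation}\label{Xz}
X_z=\frac{pm\,(D+G)}{r(p+m)}>0,\qquad X_{zz}=\frac{pm\,(pG-mD)}{r(p+m)},
\end{equation}
and therefore
\begin{equation}\label{ode}
kX_{zz}-k(p-m)X_z-rX+c=0 .
\end{equation}
Moreover $X(z,h)\to\lambda h/r$ as $z\to-\infty$. We set $W_{\rm updt}(h)=X(z^*(h),h)$.

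\begin{theorem}[Verification Theorem]\label{verif}
Let Assumption \ref{as} hold and let $\lambda h/r<x\le W_{\rm updt}(h)$. Let $z\le z^*(h)$ solve $X(z,h)=x$, and put
\[
Z_t=z+(r-\gamma+k)t+\kappa B_t,\qquad H_t=(z^*)^{-1}\Big(z^*(h)\vee\max_{s\le t}Z_s\Big).
\]
Then $c^*_t=c(Z_t,H_t)$ and $\pi_t^*=\frac{\mu-r}{\sigma^2}X_z(Z_t,H_t)$ form the optimal strategy for \eqref{problem}, which is unique up to null sets. Its wealth is $X(Z_t,H_t)$ and its consumption peak is $H_t$.
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{remark}\label{myopic}
The plan in Theorem 4.1 of \citet{LLY} uses the same function $c(z,h)$, but raises the peak at $z_+(h)-\ln(1-\alpha)$. This amounts to replacing $j_h$ by $0$. Whenever consumption is strictly between floor and peak, it reveals $Z_t$, so the two plans cannot be made to agree by changing the starting point $z$. By uniqueness, that plan is not optimal. The equation for $j_\infty$ is equivalent to the one in Corollary 3.6 of \citet{KW}.
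\end{remark}

By Theorem \ref{verif}, $\RRA=1/\rho$ at the wealth $X(z,h)$, where
\begin{equation}\label{rho}
\rho=\frac{X_z}{X}=\frac{pm\,(D+G)}{(p+m)c+mG-pD}.
\end{equation}
From \eqref{X} and \eqref{Xz} we get $XX_{zz}-X_z^2=pm\,\Delta/(r^2(p+m))$, where
\begin{equation}\label{Delta}
\Delta=c\,(pG-mD)-(p+m)DG=LR\Big[p+m-c\Big(\frac pR+\frac mL\Big)\Big].
\end{equation}
So the risky share rises with wealth where $\Delta>0$ and falls where $\Delta<0$. On $(-\infty,z_-]$ we have $D=0$, and hence $\Delta>0$. Thus
\begin{equation}\label{crit}
h\in\cS\iff
\begin{array}{l}\text{on }(-\infty,z^*(h)],\ \Delta(\cdot,h)\text{ is negative somewhere, and is}\\ \text{never positive to the right of a point where it is negative.}\end{array}
\end{equation}
Since $\Delta$ and $z^*$ are continuous, $\cS$ is a Borel set.

A star on $D$, $G$, $L$, $R$ or $\Delta$ denotes the value at $(z^*(h),h)$. Thus
\begin{equation}\label{stars}
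\begin{aligned}
D^*(h)&=\Big(\frac{1-\alpha}{1+j_h}\Big)^mD(z_+,h)=e^{-mz^*(h)}\int_{-(\alpha-\lambda)h}^{(1-\alpha)h}e^{m\xi(v)}\,dv,\\
G^*(h)&=\int_h^\infty(1+pj_\ell)\Big(\frac{1+j_h}{1+j_\ell}\Big)^pe^{-p(z_+(\ell)-z_+(h))}\,d\ell .
\end{aligned}
\end{equation}
By \eqref{crit}, every $h\in\cS$ satisfies $\Delta^*(h)\le0$. By \eqref{Delta},
\begin{equation}\label{sign}
\Delta^*(h)\quad\text{has the sign of}\quad \frac{p}{D^*(h)}-\frac{m}{G^*(h)}-\frac{p+m}{h}.
\end{equation}

We need two lemmas, both proved in Appendix \ref{appB}. The first restricts the signs of $\Delta$.

\begin{lemma}\label{pattern}
Fix $h>0$ and a compact interval $J$. If $\ln c(\cdot,h)$ is concave on $J$, then $\Delta(\cdot,h)$ cannot take the signs $-,+,-$ at three increasing points of $J$. If $\ln c(\cdot,h)$ is convex on $J$, it cannot take the signs $+,-,+$.
\end{lemma}

The second describes large peaks. Put $a=1-mj_\infty\in(0,1)$ and $b=1+pj_\infty>1$, and let
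\[
D_\infty(w)=\int_{-\infty}^we^{-m(\xi(w)-\xi(v))}\,dv,\qquad G_\infty(w)=\int_w^\infty e^{-p(\xi(v)-\xi(w))}\,dv .
\]

\begin{lemma}\label{large}
Under Assumption \ref{as} the following hold.
\begin{enumerate}[\rm(i)]
\item For fixed $v$, $\Delta(\xi(v),h)/(\alpha h)\to pG_\infty(v)-mD_\infty(v)$ as $h\to\infty$.
\item With $w=(1-\alpha)h$, we have $D(z_+,h)\le D_\infty(w)$ and
\[
(1-\alpha)D^*(h)=a\,(1+O(\eta_h))\,D(z_+,h),\qquad (1-\alpha)G^*(h)=b\,(1+O(\eta_h))\,G_\infty(w).
\]
The implied constants depend on neither $u$ nor $h$.
\item $\eta_h=o(1/h)$ as $h\to\infty$, and $w-D_\infty(w)\to\infty$ as $w\to\infty$.
\end{enumerate}
\end{lemma}

\section{A Sharp Threshold for the Smile}\label{threshold}

Let $j_*\in(0,1/m)$ be the positive root of $mj(1+pj)=1$, and define
\[
\alpha^*=1-\big[(1-mj_*)(1+j_*)^m\big]^{1/(m+1)}\in(0,1).
\]
Since $j_\infty$ increases with $\alpha$, we have $\alpha\ge\alpha^*$ if and only if $mj_\infty b\ge1$. This is the same as $pj_\infty\ge ab$. As $b-a=(p+m)j_\infty$, we obtain
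\begin{equation}\label{equiv}
\alpha\ge\alpha^*\iff\frac1a-\frac1b\ge\frac{p+m}{p}.
\end{equation}

\begin{theorem}\label{main}
Let $0<\lambda<\alpha<1$.
\begin{enumerate}[\rm(i)]
\item If $\alpha\ge\alpha^*$, then $\cS$ has finite Lebesgue measure for every $u$ satisfying Assumption \ref{as}. If in addition absolute risk aversion is eventually nonincreasing, that is, $\xi$ is concave on some half-line $[w_0,\infty)$, then $\cS$ is bounded.
\item If $\alpha<\alpha^*$, there is a $u$ satisfying Assumption \ref{as} for which
\[
\liminf_{h\to\infty}\frac{|\cS\cap(0,h]|}{h}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is proved in Appendix \ref{appC}. For part (i) we may suppose that $\cS$ is unbounded. Write $w=(1-\alpha)h$ and $Q=mD_\infty/(pG_\infty)$. By \eqref{sign} and Lemma \ref{large}(ii)--(iii), all large $h\in\cS$ satisfy
\begin{equation}\label{key}
\frac{1-\varepsilon_h}{a}-\frac{1+\varepsilon_h}{b}\,Q(w)\le\frac{p+m}{p}\,\frac{D_\infty(w)}{w},\qquad\text{where }0\le\varepsilon_h=o(1/h).
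\end{equation}

\emph{Step 1: $Q(w)>1$ for all large $h\in\cS$.} If $Q(w)\le1$, then \eqref{key} and \eqref{equiv} give $D_\infty(w)\ge w-o(1)$. By Lemma \ref{large}(iii), this fails for large $w$. Fix $w_1$ with $Q(w_1)>1$.

\emph{Step 2: $Q\ge1$ on all of $[w_1,\infty)$.} Let $v>w_1$. For all large $h$ we have $\xi(v)<z^*(h)$, and $\Delta(\xi(w_1),h)<0$ by Lemma \ref{large}(i). If such an $h$ lies in $\cS$, then \eqref{crit} gives $\Delta(\xi(v),h)\le0$. Letting $h\to\infty$ within $\cS$ and using Lemma \ref{large}(i) again, we get $Q(v)\ge1$.

\emph{Step 3: a uniform margin.} We have $dD_\infty=dw-mD_\infty\,d\xi$ and $dG_\infty=pG_\infty\,d\xi-dw$. By Step 2,
\[
d(D_\infty+G_\infty)=(pG_\infty-mD_\infty)\,d\xi\le0\quad\text{on }[w_1,\infty).
\]
So $D_\infty$ is bounded there, and the right side of \eqref{key} tends to $0$. Fix $\vartheta\in(1,b/a)$. Then there is $h_2\ge w_1/(1-\alpha)$ such that
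\begin{equation}\label{margin}
Q((1-\alpha)h)\ge\vartheta\qquad\text{for all }h\in\cS\cap[h_2,\infty).
\end{equation}

\emph{Step 4: finite measure.} Define $\Phi>0$ by
\[
\Phi(w)^{p+m}=D_\infty(w)^p\,G_\infty(w)^m=\Big(\int_{-\infty}^wu'(v)^{-m}dv\Big)^p\Big(\int_w^\infty u'(v)^pdv\Big)^m .
\]
The last expression shows that $\Phi$ is $C^1$, with
\[
-\Phi'=\frac{\Phi}{p+m}\Big(\frac m{G_\infty}-\frac p{D_\infty}\Big)=\frac{m}{p+m}\Big(\frac{pQ}{m}\Big)^{\frac{p}{p+m}}\Big(1-\frac1Q\Big).
\]
By Step 2 this is nonnegative on $[w_1,\infty)$. Where $Q\ge\vartheta$, it is at least some constant $\delta>0$. Integrating and using \eqref{margin}, we find
\[
(1-\alpha)\,\delta\,\big|\cS\cap[h_2,\infty)\big|\le\Phi(w_1)<\infty .
\]

\emph{Step 5: nonincreasing risk aversion.} Let $\xi$ be concave on $[w_0,\infty)$. For $w>w_0$ let $\beta(w)>0$ be its right derivative, which is nonincreasing. Then $\xi(v)\le\xi(w)+\beta(w)(v-w)$ for all $v\ge w_0$. Hence $pG_\infty(w)\ge1/\beta(w)$ and $mD_\infty(w)\le1/\beta(w)+o(1)$, where the $o(1)$ accounts for $v<w_0$. So $\limsup_{w\to\infty}Q(w)\le1$. This contradicts \eqref{margin}, and $\cS$ must be bounded.
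\end{proof}

\begin{remark}
If $\gamma\ge r$, then $\alpha^*<1/3$. Indeed, $p\ge m+1$ in this case, and $t=mj_*$ satisfies $t/\sqrt{1-t}=\sqrt{m/p}$. Since $-\ln(1-t)\le t/\sqrt{1-t}$,
\[
-\ln(1-\alpha^*)\le\frac{-\ln(1-t)}{m+1}\le\frac{\sqrt m}{(m+1)^{3/2}}\le\frac2{\sqrt{27}}<\ln\frac32 .
\]
\end{remark}

The next theorem shows that ``finite measure'' cannot be replaced by ``bounded'' in Theorem \ref{main}(i). It also shows that the set in Theorem \ref{main}(ii) cannot be made to contain all large peaks.

\begin{theorem}\label{compl}
Let $0<\lambda<\alpha<1$.
\begin{enumerate}[\rm(i)]
\item There is a $u$ satisfying Assumption \ref{as} for which $\cS$ is unbounded.
\item For no $u$ satisfying Assumption \ref{as} does $\cS$ contain a half-line. Moreover, if $\nu:=(p+m)j_0>1$, then every interval $[h_1,h_2]\subset\cS$ obeys the following bound, which does not depend on $u$:
\begin{equation}\label{ratio}
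\frac{h_2}{h_1}\le\Big(\frac{p}{m(\nu-1)}\Big)^{1/\nu}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\xi$ have slope $1$ on $(-\infty,2)$ and slope $n!$ on $(n,n+1)$ for $n\ge2$. Assumption \ref{as} holds. Take $(1-\alpha)h=n\ge3$. Then
\[
G_\infty(n)\le\frac1{p\,n!},\qquad D(z_+,h)\ge\frac{1-e^{-m}}{m\,(n-1)!}.
\]
By Lemma \ref{large}(ii), $G^*/D^*\to0$ as $n\to\infty$, so $\Delta^*(h)<0$ for large $n$. Since $I$ is concave, $c(\cdot,h)$ is concave on $[z_-,z^*]$, and hence log-concave there. Lemma \ref{pattern} and \eqref{crit} give $h\in\cS$.

(ii) From \eqref{stars} and \eqref{jh2},
\[
dD^*=(1-mj_h)\,dh-mD^*\,dz^*,\qquad dG^*=pG^*\,dz^*-(1+pj_h)\,dh .
\]
Since $L^*=h-D^*$ and $R^*=h+G^*$, it follows that
\[
d\ln\frac{R^*}{L^*}=\frac{\Delta^*}{L^*R^*}\,dz^*-j_h\Big(\frac p{R^*}+\frac m{L^*}\Big)dh .
\]
On $\cS$ we have $\Delta^*\le0$, which by \eqref{Delta} means $p/R^*+m/L^*\ge(p+m)/h$. So $d\ln(R^*/L^*)\le-\nu\,dh/h$ on any interval $[h_1,h_2]\subset\cS$. As $R^*(h_2)>L^*(h_2)$, we obtain
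\[
(h_2/h_1)^\nu\le R^*(h_1)/L^*(h_1).
\]
Since $\nu>0$, this excludes a half-line. Next, \eqref{stars} gives
\[
D^*\le(1-\lambda)h\Big(\frac{1-\alpha}{1+j_0}\Big)^m=(1-mj_0)h,
\]
so $L^*\ge mj_0h$. On $\cS$ we therefore have $pL^*/R^*\ge(p+m)L^*/h-m\ge m(\nu-1)$. This proves \eqref{ratio}.
\end{proof}

\section{Analysis with Two Risk Aversion Levels}\label{two}

We now return to the preferences of \citet{LLY}.

\begin{theorem}\label{cara}
Let $0<\lambda<\alpha<1$ and let $u$ be given by \eqref{twopiece}.
\begin{enumerate}[\rm(i)]
\item For every $h>0$, the implied RRA has at most two turning points if $\beta_1\le\beta_2$, and at most four if $\beta_1>\beta_2$. For all large $h$ it has exactly two and exactly four, respectively.
\item For $t\in(\lambda,1)$, let $x(t,h)$ be the wealth at which optimal consumption equals $th$. As $h\to\infty$,
\[
\frac{\RRA(x(t,h),h)}{h}\to\begin{cases}\beta_1t,&\lambda<t<\alpha,\\ \beta_2t,&\alpha<t<1,\end{cases}
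\qquad \frac{\RRA(W_{\rm updt}(h),h)}{h}\to(1-\alpha)\beta_2 .
\]
\item If $\gamma=r$ and $(1-\lambda)(1-\alpha)^m\le2/5$, then for every $h>0$ the implied RRA is strictly decreasing near $W_{\rm updt}(h)$. In particular, $\cS=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds in (i).} Recall that $\Delta>0$ on $(-\infty,z_-]$. On $[z_-,z^*]$ the function $c(\cdot,h)$ is piecewise linear, with successive slopes $1/\beta_1$, $1/\beta_2$ and $0$.

If $\beta_1\le\beta_2$, it is concave on this interval. Three sign changes would give the signs $-,+,-$ there, contrary to Lemma \ref{pattern}.

If $\beta_1>\beta_2$, it is concave on each of $[z_-,0]$ and $[0,z^*]$. Five sign changes would give three negative values separated by positive ones. Two of them would be taken in the same one of these intervals, again contrary to Lemma \ref{pattern}.

\emph{Large peaks, and (ii).} Fix $t\in(\lambda,1)\setminus\{\alpha\}$ and let $c(z,h)=th$. Put $\beta=\beta_1$ if $t<\alpha$ and $\beta=\beta_2$ otherwise. The slope of $c(\cdot,h)$ is bounded, and equals $1/\beta$ within a distance of order $h$ from $z$. The last term in $G$ is $e^{-p(z^*-z)}G^*(h)$, and $G^*$ is bounded by \eqref{stars}. So $mD$ and $pG$ both equal $1/\beta$ up to errors exponentially small in $h$. Hence
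\[
\Delta(z,h)\to-\frac{p+m}{pm\beta^2}<0,
\]
and \eqref{rho} gives the first limit in (ii).

At $z=0$ we have $mD\to1/\beta_1$ and $pG\to1/\beta_2$. If $\beta_1>\beta_2$, it follows that $\Delta(0,h)>0$ for large $h$.

At $z^*$, Lemma \ref{large}(ii) gives
\[
mD^*\to\frac{a}{(1-\alpha)\beta_2},\qquad pG^*\to\frac{b}{(1-\alpha)\beta_2}.
\]
Since $b>a$, we have $\Delta^*(h)>0$ for large $h$. Since $a/m+b/p=1/m+1/p$, formula \eqref{rho} gives the second limit in (ii).

Thus for large $h$ the function $\Delta$ takes the signs $+,-,+$. If $\beta_1>\beta_2$, it takes the signs $+,-,+,-,+$. This completes (i).

\emph{Proof of (iii).} Here $p=m+1$. Let $s=m\beta_2(1-\alpha)h$. Since $e^{-s}\le(1-e^{-s})/s\le1/(1+s/2)$, formula \eqref{stars} gives
\[
D^*\le(1-\alpha)^mh\Big[(1-\alpha)\frac{1-e^{-s}}s+(\alpha-\lambda)e^{-s}\Big]\le\frac25\cdot\frac{h}{1+s/2}.
\]
By \eqref{jh2}, $1-mj_h\le(1-\lambda)(1-\alpha)^m\le2/5$. So for $\ell\ge h$ we have $3/5\le mj_h\le mj_\ell<1$. Hence $1+pj_\ell\ge8/5$, and Bernoulli's inequality gives
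\[
\Big(\frac{1+j_h}{1+j_\ell}\Big)^p\ge\Big(1-\frac2{5p}\Big)^p\ge\frac35 .
\]
Therefore $G^*\ge\frac{24}{25}\cdot\frac{mh}{ps}$, and
\[
h\Big(\frac p{D^*}-\frac m{G^*}\Big)\ge\frac52p+\frac54ps-\frac{25}{24}ps>p+m .
\]
By \eqref{sign}, $\Delta^*(h)>0$.
\end{proof}

Part (ii) describes the profile of a household with a high peak. To leading order, its implied RRA rises in proportion to consumption on each side of the reference point, and approaches $\beta_2h$ as consumption approaches the peak. At the bliss curve it has fallen to $(1-\alpha)\beta_2h$. The failure of the smile is therefore a leading-order effect.

\begin{remark}
The benchmark parameters of \citet{LLY} are $\lambda=0.3$, $\alpha=0.7$, $r=\gamma=0.04$, $\mu=0.12$ and $\sigma=0.3$. Then $m(m+1)=9/8$, so $m>2/3$ and $(1-\lambda)(1-\alpha)^m<0.7\times0.45<2/5$. By Theorem \ref{cara}(iii), $\cS=\emptyset$ for all $\beta_1,\beta_2>0$.

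For illustration, take $\beta_1=1$, $\beta_2=2$ and $h=4$. Formula \eqref{rho} gives an implied RRA of about $3.6$ at the reference point, $8.1$ where consumption reaches the peak, and $2.9$ on the bliss curve.

In this market $\alpha^*\approx0.150$ and $j_0\approx1.216$, and the right side of \eqref{ratio} is about $1.11$. So no utility satisfying Assumption \ref{as} can keep the smile while the peak rises by $12\%$.
\end{remark}

\section{Conclusion}\label{concl}

Within the class of Assumption \ref{as}, no choice of utility makes the smile a permanent feature of the optimal portfolio. For $\alpha\ge\alpha^*$ it is confined to a set of peaks of finite measure, while for $\alpha<\alpha^*$ it can recur with positive density. For the two-piece exponential utility and a high peak, the risky share turns upward again before the peak is raised. The utility that we construct below the threshold has strongly oscillating risk aversion. We have not determined for which $\alpha<\alpha^*$ the smile can recur under decreasing absolute risk aversion.

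\appendix

\section{Proof of the Verification Theorem}\label{appA}

Let $M_t=e^{-(r+k)t-\kappa B_t}$, so that $e^{-\gamma t-Z_t}=e^{-z}M_t$. Under the risk-neutral measure, $Z$ has generator $k\partial_{zz}-k(p-m)\partial_z$. The resolvent formula for Brownian motion with drift therefore reads
\begin{equation}\label{res}
\cR f(z):=\E\int_0^\infty M_tf(Z_t)\,dt=\frac1{k(p+m)}\int_\R\min\big\{e^{-m(z-s)},e^{-p(s-z)}\big\}f(s)\,ds .
\end{equation}
For $\ell>h$ let $\tau^*_\ell$ be the first time at which $Z$ reaches $z^*(\ell)$. Almost surely $\tau^*_\ell=\inf\{t:H_t>\ell\}$. Since $M_te^{pZ_t}$ is a martingale, $\E[M_{\tau^*_\ell};\tau^*_\ell<\infty]=e^{-p(z^*(\ell)-z)}$.

\vskip 5pt
\emph{Step 1: the plan costs $x$.} The derivative $c_h(s,\ell)$ equals $\lambda$, $\alpha$ or $1$ according as $s<z_-(\ell)$, $z_-(\ell)<s<z_+(\ell)$ or $s>z_+(\ell)$. By \eqref{res} and \eqref{jh2},
\[
\cR c_h(\cdot,\ell)(z^*(\ell))=\frac{j_\ell+1/p}{k(p+m)}=\frac{m(1+pj_\ell)}{r(p+m)} .
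\]
Write $c^*_t=c(Z_t,h)+\int_h^{H_t}c_h(Z_t,\ell)\,d\ell$. Tonelli's theorem and the strong Markov property give
\begin{equation}\label{cost}
\E\int_0^\infty M_tc_t^*\,dt=\cR c(\cdot,h)(z)+\int_h^\infty e^{-p(z^*(\ell)-z)}\,\cR c_h(\cdot,\ell)(z^*(\ell))\,d\ell .
\end{equation}
After an integration by parts in the first term, the right side is the function $X(z,h)$ of \eqref{X}. So the cost is $x$.

\vskip 5pt
\emph{Step 2: the plan is admissible.} The right side of \eqref{cost} shows that $X$ is $C^2$ in $z$ and $C^1$ in $h$, with $X_h(z^*(h),h)=0$. The process $H$ is continuous and increases only when $Z_t=z^*(H_t)$. By It\^o's formula and \eqref{ode},
\[
dX(Z_t,H_t)=\big[rX-c+\kappa^2X_z\big]dt+\kappa X_z\,dB_t .
\]
This is the wealth equation for $(c^*,\pi^*)$, and $X>0$. Clearly $\lambda H_t\le c^*_t\le H_t$. If $H_t>h$, take $s\le t$ at which $Z$ attains its maximum over $[0,t]$. Then $Z_s=z^*(H_t)>z_+(H_t)$ and $H_s=H_t$, so $c^*_s=H_t$. Hence $H$ is the consumption peak of $c^*$.

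\vskip 5pt
\emph{Step 3: an upper bound.} Let $\tilde U(s,\ell)=u(c(s,\ell)-\alpha\ell)-e^{-s}c(s,\ell)$. Then $\partial_\ell\tilde U(s,\ell)=e^{-s}\psi(s,\ell)$, where
\[
\psi(s,\ell)=-\alpha+(1-\alpha)\big(e^{s-z_+(\ell)}-1\big)^++(\alpha-\lambda)\big(1-e^{s-z_-(\ell)}\big)^+ .
\]
Let $(c,\pi)$ be admissible and put $\tau_\ell=\inf\{t:h_t>\ell\}$. The process $M_tX_t+\int_0^tM_sc_s\,ds$ is a nonnegative local martingale, so $\E\int_0^\infty M_tc_t\,dt\le x$. Since $u(c_t-\alpha h_t)\le\tilde U(Z_t,h_t)+e^{-Z_t}c_t$, the objective \eqref{problem} is at most
\begin{equation}\label{ub}
e^{-z}x+\E\int_0^\infty e^{-\gamma t}\tilde U(Z_t,h)\,dt+e^{-z}\int_h^\infty\E\Big[\int_{\tau_\ell}^\infty M_t\psi(Z_t,\ell)\,dt\Big]d\ell .
\end{equation}
By Step 1, equality holds for $(c^*,\pi^*)$.

All integrals in \eqref{ub} converge absolutely, which justifies the use of Fubini's theorem. Indeed, $|\tilde U(s,h)|\le C(1+e^{-s})$. The negative part of $\psi$ contributes at most $\alpha\,\E\int_0^\infty M_th_t\,dt\le\alpha x/\lambda$. For the positive part, \eqref{res} and $p>1$ give $\cR\psi^+(\cdot,\ell)(z)\le Ce^{-p(z_+(\ell)-z)}$, which is integrable in $\ell$ by Assumption \ref{as}.

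\vskip 5pt
\emph{Step 4: each $\tau^*_\ell$ is the unique best stopping time.} Fix $\ell>h$ and drop it from the notation. The function $\psi$ is negative to the left of $s_0=z_+-\ln(1-\alpha)$ and positive to its right, and $s_0<z^*$. Direct integration and \eqref{jh2} give
\begin{equation}\label{zero}
m(m+1)\int_{-\infty}^{z^*}e^{-m(z^*-s)}\psi(s)\,ds=mj_\ell-1+(1-\alpha)e^{-m(z^*-z_+)}+(\alpha-\lambda)e^{-m(z^*-z_-)}=0 .
\end{equation}
Let $F=\cR(\psi1_{(-\infty,z^*]})$. By \eqref{res} and \eqref{zero}, $F(y)=0$ for $y\ge z^*$. For $y<z^*$, put $\chi(s)=\min\{1,e^{-(p+m)(s-y)}\}$. This function is nonincreasing and is not constant on $(-\infty,z^*)$. By \eqref{res} and \eqref{zero}, $F(y)$ is a positive multiple of
\[
\int_{-\infty}^{z^*}e^{ms}\psi(s)\,[\chi(s)-\chi(s_0)]\,ds<0 .
\]
For any stopping time $\tau$, the strong Markov property now gives
\[
\E\int_\tau^\infty M_t\psi(Z_t)\,dt=\E\big[M_\tau F(Z_\tau);\tau<\infty\big]+\E\int_\tau^\infty M_t\psi(Z_t)1_{\{Z_t>z^*\}}\,dt\le\cR(\psi1_{(z^*,\infty)})(z).
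\]
Equality holds if and only if $Z_\tau\ge z^*$ on $\{\tau<\infty\}$ and $Z$ spends no time above $z^*$ before $\tau$. These two conditions say that $\tau=\tau^*_\ell$ almost surely.

Thus $(c^*,\pi^*)$ maximizes \eqref{ub}, and so it is optimal. Any optimal strategy has $\tau_\ell=\tau^*_\ell$ for almost every $\ell$. Hence $h_t=H_t$ and, by strict concavity, $c_t=c_t^*$ almost everywhere. The budget constraint then binds, which forces $M_tX_t=\E[\int_t^\infty M_sc^*_s\,ds\mid\mathcal F_t]$. This determines the wealth process, and hence $\pi$. \qed

\section{Proofs of the Auxiliary Lemmas}\label{appB}

\begin{proof}[Proof of Lemma \ref{pattern}]
Recall that $\rho_z$ has the sign of $\Delta$. By \eqref{ode},
\[
\rho_z=(p-m)\rho+pm-\rho^2-\frac{c}{kX}.
\]
In both cases of the lemma $c$ is absolutely continuous on $J$, and so is $\rho_z$. With $\omega=X^2e^{-(p-m)z}$, differentiation gives
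\begin{equation}\label{sturm}
(\omega\rho_z)_z=\frac{\omega c}{kX}\big(\rho-(\ln c)_z\big)\quad\text{a.e. on }J .
\end{equation}
Suppose that $\ln c$ is concave and that the signs $-,+,-$ occur. Then $\rho_z$ is positive on some open subinterval of $J$ and vanishes at both of its ends. On this subinterval $\rho-(\ln c)_z$ is increasing. By \eqref{sturm}, $\omega\rho_z$ first decreases and then increases, where either phase may be absent. As it vanishes at both ends, it is nonpositive in between, which is a contradiction. The convex case follows by reversing all inequalities.
\end{proof}

\begin{proof}[Proof of Lemma \ref{large}]
(i) For large $h$ we have $c(\xi(v),h)=\alpha h+v$ and
\begin{align*}
D(\xi(v),h)&=e^{-m\xi(v)}\int_{-(\alpha-\lambda)h}^ve^{m\xi(y)}\,dy,\\
G(\xi(v),h)&=e^{p\xi(v)}\Big[\int_v^{(1-\alpha)h}e^{-p\xi(y)}\,dy+\int_h^\infty(1+pj_\ell)e^{-pz^*(\ell)}\,d\ell\Big].
\end{align*}
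By Assumption \ref{as} these converge to the finite limits $D_\infty(v)$ and $G_\infty(v)$. The claim follows from \eqref{Delta}.

(ii) The inequality is immediate from the definitions. Since $|\phi'|$ is bounded away from zero on $[j_0,j_\infty]$, equation \eqref{jh} gives $0\le j_\infty-j_\ell\le C\eta_h$ for all $\ell\ge h$, with $C$ independent of $u$ and $h$. Insert this into \eqref{stars}, and use the identity $\big(\frac{1-\alpha}{1+j_\infty}\big)^m=\frac a{1-\alpha}$.

(iii) The function $e^{m\xi}$ is increasing and integrable at $-\infty$, so $e^{mz_-(h)}=o(1/h)$. Hence $\eta_h=o(1/h)$. For any $v$ and all $w>v$,
\[
D_\infty(w)\le w-v+e^{-m\xi(w)}\int_{-\infty}^ve^{m\xi(y)}\,dy .
\]
Thus $\liminf_{w\to\infty}(w-D_\infty(w))\ge v$, and $v$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{main}(ii)}\label{appC}

The utility below has short bursts of very high risk tolerance. Each burst produces a smile for a range of peaks. It is followed by just enough risk tolerance that it causes no dip in the risky share during later smiles.

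\vskip 5pt
\emph{The utility.} Let $\alpha<\alpha^*$. By \eqref{equiv} and continuity, we can fix $g>m/p$ and $t_0\in(0,1)$ such that
\begin{equation}\label{choice}
\frac1a-\frac{mt}{pb\,(1-t+g)}<\frac{p+m}p\qquad\text{for all }t\in[t_0,1].
\end{equation}
Let $N$ be large and put $s_n=(n-1)N$ for $n\ge1$. Define $I$ by $I(0)=0$ and
\[
I'(z)=\begin{cases}
1/(1-z),&z<0,\\[2pt]
Ne^{nN},&s_n\le z<s_n+1/N\quad\text{(the $n$th burst)},\\[2pt]
(p-\tfrac12)\,g\,e^{nN}e^{(z-s_n-1/N)/2},&s_n+1/N\le z<s_{n+1}\quad\text{(the $n$th tail)}.
\end{cases}
\]
This is an increasing homeomorphism of $\R$. Let $u'=\exp(-I^{-1})$. The two integrals in Assumption \ref{as} are $\int_{-\infty}^0e^{mz}I'(z)\,dz$ and $\int_0^\infty e^{-pz}I'(z)\,dz$. The first is at most $1/m$, and the second is finite because $p>1$.

Fix $n\ge2$ and $t\in[t_0,1]$, and define $h$ by
\begin{equation}\label{hn}
w=(1-\alpha)h=I(s_n)+te^{nN}.
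\end{equation}
Then $z_+=s_n+t/N$. We show that $h\in\cS$ once $N$ is large. Below, $o(1)$ refers to $N\to\infty$ and is uniform in all other variables.

The $i$th burst has mass $e^{iN}$ under $dI$, and the $i$th tail has mass $O(e^{iN+N/2})$. Hence, for every $i\ge1$,
\begin{equation}\label{past}
D(z,h)\le\frac1m+I(s_i)=o(1)\,e^{iN}\qquad\text{for }0\le z\le s_i .
\end{equation}

\vskip 5pt
\emph{Step 1: $\Delta^*(h)<0$.} By \eqref{past}, both $w$ and $D(z_+,h)$ equal $(t+o(1))e^{nN}$. Now consider
\[
G_\infty(w)=\int_{z_+}^\infty e^{-p(s-z_+)}I'(s)\,ds .
\]
The rest of the $n$th burst contributes $(1-t+o(1))e^{nN}$. The $n$th tail contributes $(g+o(1))e^{nN}$. Everything beyond contributes at most $Ce^{nN}\sum_{i\ge1}e^{-(p-1)iN}=o(1)e^{nN}$. So $G_\infty(w)=(1-t+g+o(1))e^{nN}$. Also $\eta_h\le e^{-mN}$, because $z_-<0$ and $z_+\ge N$. Lemma \ref{large}(ii) gives
\[
\frac hp\Big(\frac p{D^*}-\frac m{G^*}\Big)=\frac1a-\frac{mt}{pb\,(1-t+g)}+o(1).
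\]
By \eqref{choice} and \eqref{sign}, $\Delta^*(h)<0$.

\vskip 5pt
\emph{Step 2: $\Delta>0$ on $[0,s_n]$.} Let $z\in[s_i,s_{i+1}]$ with $1\le i<n$. Note that $c(ds,h)=I'(s)\,ds$ on $[0,z_+]$.

If $z$ lies in the $i$th burst, then $D\le(1+o(1))e^{iN}$ by \eqref{past}. The $i$th tail alone gives $G\ge(g-o(1))e^{iN}$.

Otherwise $y=z-s_i-1/N\ge0$, and
\[
D\le e^{iN}\Big[(1+o(1))e^{-my}+\frac{(2p-1)g}{2m+1}\big(e^{y/2}-e^{-my}\big)\Big]\le e^{iN+y/2}\max\Big\{1+o(1),\frac{(2p-1)g}{2m+1}\Big\}.
\]
The rest of the $i$th tail contributes to $G$ at least
\[
g\,e^{iN+y/2}-e^{-p(s_{i+1}-z)}\,g\,e^{iN+N/2}.
\]
The part of the next burst that lies below $z_+$ contributes at least $e^{-p(s_{i+1}-z)}e^{-p/N}t_0e^{(i+1)N}$. For large $N$ this exceeds the subtracted term, so $G\ge g\,e^{iN+y/2}$.

In both cases
\[
\frac{mD}{pG}\le\max\Big\{\frac m{pg},\ \frac{m(2p-1)}{p(2m+1)}\Big\}+o(1),
\]
and the maximum is a constant smaller than $1$. Furthermore $c\ge\alpha h\ge\alpha t_0e^{nN}$, so $D/c=o(1)$ by \eqref{past}. Therefore
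\[
\frac{\Delta}{pcG}=1-\frac{mD}{pG}-\frac{p+m}p\cdot\frac Dc>0 .
\]

\vskip 5pt
\emph{Step 3: $\Delta\ge0$ on $(-\infty,0]$.} We know that $\Delta>0$ on $(-\infty,z_-]$. On $[z_-,0]$ we have $(\ln c)_z=1/((1-z)c)$. The derivative of $(1-z)c$ is $1-c$, which is negative because $c\ge\lambda h>1$ for large $N$. So $\ln c$ is convex on $[z_-,0]$. Since $\Delta$ is positive at both ends, Lemma \ref{pattern} shows that it is nonnegative in between.

\vskip 5pt
\emph{Step 4: conclusion.} On $[s_n,z^*]$ the function $c(\cdot,h)$ is first linear and increasing, and then constant. So it is log-concave there. Since $\Delta^*(h)<0$, Lemma \ref{pattern} shows that in this interval $\Delta$ is never positive to the right of a point where it is negative. By Steps 2 and 3, $\Delta\ge0$ on $(-\infty,s_n]$. Hence $h\in\cS$ by \eqref{crit}.

Fix one sufficiently large $N$. By \eqref{hn} and \eqref{past}, for each $n\ge2$ the set $(1-\alpha)\cS$ contains an interval of length $(1-t_0)e^{nN}$ inside $(0,2e^{nN}]$. It follows that
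\[
\liminf_{h\to\infty}\frac{|\cS\cap(0,h]|}h\ge\frac{(1-t_0)e^{-N}}2>0 .
\]
This proves Theorem \ref{main}(ii). \qed

\begin{thebibliography}{99}

\bibitem[Arun(2012)]{Arun} T. Arun. The Merton problem with a drawdown constraint on consumption. arXiv:1210.5205, 2012.

\bibitem[Choi et al.(2022)]{CJK} K. J. Choi, J. Jeon and H. K. Koo. Intertemporal preference with loss aversion: consumption and risk-attitude. \emph{Journal of Economic Theory}, 200, 2022.

\bibitem[Deng et al.(2022)]{DLPY} S. Deng, X. Li, H. Pham and X. Yu. Optimal consumption with reference to past spending maximum. \emph{Finance and Stochastics}, 26:217--266, 2022.

\bibitem[Dybvig(1995)]{Dyb} P. H. Dybvig. Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living. \emph{Review of Economic Studies}, 62:287--313, 1995.

\bibitem[Guan et al.(2025)]{Guan} C. Guan, X. Gu, W. Zhang and X. Li. Optimal consumption-investment for general utility with a drawdown constraint over a finite-time horizon. arXiv:2507.05115, 2025.

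\bibitem[Guasoni et al.(2020)]{GHR} P. Guasoni, G. Huberman and D. Ren. Shortfall aversion. \emph{Mathematical Finance}, 30:869--920, 2020.

\bibitem[Jeon(2026)]{Jeon} J. Jeon. Optimal consumption and portfolio choice with two adjustable spending standards. arXiv:2612.19698, 2026.

\bibitem[Jeon and Park(2021)]{JP} J. Jeon and K. Park. Portfolio selection with drawdown constraint on consumption: a generalization model. \emph{Mathematical Methods of Operations Research}, 93:243--289, 2021.

\bibitem[Karatzas and Shreve(1984)]{KS} I. Karatzas and S. E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM Journal on Control and Optimization}, 22:856--877, 1984.

\bibitem[Karlin(1968)]{Karlin} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem[Kim and Wong(2026)]{KW} J. Kim and H. Y. Wong. Duality of shortfall aversion. arXiv:2610.32350, 2026.

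\bibitem[Li et al.(2024)]{LYZ} X. Li, X. Yu and Q. Zhang. Optimal consumption with loss aversion and reference to past spending maximum. \emph{SIAM Journal on Financial Mathematics}, 15, 2024. arXiv:2108.02648.

\bibitem[Liang et al.(2022)]{LLY} Z. Liang, X. Luo and F. Yuan. Consumption-investment decisions with endogenous reference point and drawdown constraint. arXiv:2204.00530, 2022.

\end{thebibliography}

\end{document}
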